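# How Likely Is a Random Linear System with Many Cones to Be Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We cut $\mathbb R^N$ into cones by $p$ random hyperplanes and attach to each cone an independent matrix, drawn once and for all from a rotationally invariant ensemble with a positive continuous density and Gaussian tails. A vector evolves under the matrix of the cone it occupies. For fixed $N\ge2$ and $p\to\infty$, we determine its behaviour at infinite time. With probability tending to one, almost every direction converges to one of finitely many periodic orbits. The periodic orbits of bounded period converge to a Poisson process, which yields exact limits for the probability that all, or almost all, perturbations decay. The Lyapunov exponent of a given perturbation is self-averaging, but stability is not. For GOE matrices with spectral edge strictly between $1$ and $2$, and $N\to\infty$ taken after $p\to\infty$, almost all perturbations decay with probability $1/e$.

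---

Near a smooth equilibrium a single Jacobian decides stability, which allowed May [1] to turn the question into one about the spectrum of a random matrix. When thresholds or constraints are active at the equilibrium, the Jacobian depends on the direction of the perturbation and the linearised dynamics is only cone-wise linear. The spectra of the individual matrices then no longer settle the matter. Deciding stability is NP-hard already for two cones [2]. Exact criteria require dynamical information, such as the invariant measures of the induced map on directions [3], or the knowledge that every orbit switches finitely often [4].

Dessertaine and Bouchaud [5] asked May's question for such systems. For two half-spaces and $N\to\infty$, an independent interval hypothesis led them to a Lyapunov exponent that is not self-averaging. At finite $N$ they argued that orbits become trapped in a cone, and they also saw limit cycles in simulations. They proposed studying systems in which the signs of $p$ components select the matrix, as well as the non-random sequences of cones that appear at finite $N$.

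The difficulty at finite $N$ is that the disorder is frozen. An infinite orbit uses finitely many matrices, in an order chosen by the matrices themselves. The classical theory of independent products [6] therefore does not apply. In this letter we solve the frozen problem in the limit of many cones, with no independence hypothesis on the dynamics.

Fix $N\ge2$. Let $A$ be a random $N\times N$ matrix satisfying the following assumption.

**(H)** *On the space of real symmetric matrices, or on the space of all real matrices, $A$ has a continuous positive density. This density is bounded by $Ce^{-c\|A\|^2}$ and is invariant under $A\mapsto OAO^\top$ for $O\in O(N)$.*

The GOE, the real Ginibre and elliptic ensembles, their shifts by multiples of the identity, and finite mixtures of these on the same space all satisfy (H).

Let $h_1,\dots,h_p$ be independent uniform unit vectors. The *walls* $h_j^\perp$ cut $\mathbb R^N$ into the cones $K_s=\{v: s_j\,h_j\cdot v\ge0\text{ for all }j\}$, indexed by $s\in\{\pm1\}^p$. Let $(A_s)$ be independent copies of $A$, independent of the walls. The dynamics is
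$$
v(t+1)=A_s\,v(t)\quad\text{when }v(t)\in K_s, \tag{1}
$$
with an arbitrary choice of $s$ on a wall. We write $\lambda(v)=\lim_{t\to\infty}t^{-1}\ln|v(t)|$ for the Lyapunov exponent of $v=v(0)$, when it exists. The limit $t\to\infty$ is always taken first.

Let $\nu_1(X),\dots,\nu_N(X)$ be the eigenvalues of $X$ by decreasing modulus. Inequalities such as $\nu_i\ge1$ include the requirement that $\nu_i$ be real.

A *cycle* is a periodic orbit of the direction $v/|v|$. If its period is $m$, then $v(m)=\nu\,v(0)$, where $\nu=\nu_i(R)>0$ is an eigenvalue of the return matrix $R$. We call $i$ the *rank* of the cycle and $m^{-1}\ln\nu$ its *exponent*. Almost surely, the attracting cycles are exactly those of rank one. Cone trapping corresponds to period one and rank one.

Finally, let $\Pi_m=B_m\cdots B_1$ be a product of independent copies of $A$, and put
$$
\gamma=\mathbb E\ln|Ae_1|. \tag{2}
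$$
This would be the Lyapunov exponent if the matrix were redrawn at each step [6]. In the three theorems below, (H) holds, $N\ge2$ is fixed and $p\to\infty$.

**Theorem 1.** *With probability tending to one, the system (1) has finitely many attracting cycles, and the direction of Lebesgue-almost every perturbation converges to one of them. In particular, $\lambda(v)$ exists for almost every $v$ and equals the exponent of one of these cycles.*

**Theorem 2.** *For every $m_0$, the triples (period, rank, exponent) of the cycles of period at most $m_0$ converge in law to a Poisson process. Its intensity at $(m,i,d\lambda)$ is*
$$
\frac2m\,\mathbb P\Big(\nu_i(\Pi_m)>0,\ \tfrac1m\ln\nu_i(\Pi_m)\in d\lambda\Big). \tag{3}
$$
*Moreover, given $\varepsilon,\eta>0$, there is an $m_0$ such that for large $p$, with probability at least $1-\eta$, every attracting cycle of period greater than $m_0$ has exponent within $\varepsilon$ of $\gamma$.*

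**Theorem 3.** *(a) For any fixed $v\ne0$, the exponent $\lambda(v)$ exists with probability tending to one and converges to $\gamma$ in probability.*

*(b) The probability that almost every perturbation decays to zero converges to*
$$
\exp\Big(-\sum_{m\ge1}\frac2m\,\mathbb P\big(\nu_1(\Pi_m)\ge1\big)\Big). \tag{4}
$$

*(c) The probability that every perturbation decays to zero converges to*
$$
\exp\Big(-\sum_{m\ge1}\frac2m\sum_{i=1}^N\mathbb P\big(\nu_i(\Pi_m)\ge1\big)\Big). \tag{5}
$$

*Both limits lie strictly between $0$ and $1$ if $\gamma<0$, and both vanish if $\gamma\ge0$.*

The intensity (3) has a simple origin. Draw $m$ matrices first, and ask afterwards in which cones they must be placed to produce a cycle. Each positive eigenvalue of their product has two eigendirections, and each eigendirection dictates one placement. The factor $1/m$ accounts for the choice of starting point, as it does for the cycles of a random mapping [7].

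The main work is to show that nothing else matters at infinite time. Asymptotic periodicity is known for typical piecewise *contractions* [8–11], but the action of a matrix on directions always expands somewhere. A cone-wise linear map can keep almost every orbit in the expanding regions forever, as the subtractive Euclidean algorithm does.

We exclude this in three steps, carried out in the Supplementary Material. First, no orbit closes two different loops of cones in quick succession. Second, a short loop that is followed many times carries a true cycle. These two facts determine all the singular values along every itinerary of moderate length. Third, we attach to each orbit a level, which records the singular value it follows. The level can only decrease, and the orbits that never reach level one form a null set. For the remaining orbits, the argument used for piecewise contractions applies.

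For Gaussian ensembles, the formulas simplify in large dimension.

**Corollary 4.** *Let $A=gG$ with $g>0$, where $G$ is a GOE matrix with limiting spectrum $[-2,2]$. As $p\to\infty$ and then $N\to\infty$, the probabilities of decay have the following limits.*

| | $g<\frac12$ | $\frac12<g<1$ | $g>1$ |
|---|---|---|---|
| a given perturbation decays | $1$ | $1$ | $0$ |
| almost every perturbation decays | $1$ | $1/e$ | $0$ |
| every perturbation decays | $1$ | $0$ | $0$ |

*If instead $G$ is a real Ginibre matrix with entries of variance $1/N$, all three limits equal $1$ for $g<1$ and $0$ for $g>1$.*

In the middle GOE phase a typical cone carries an unstable matrix, yet switching makes a typical perturbation decay. The system may still contain an open set of exploding perturbations, of vanishing solid angle. Indeed, a cone is a trap with probability equal to its normalised solid angle, independently of the other cones. The mean number of traps is thus one. The probability of having none is $1/4$ for two half-spaces and tends to $1/e$ for many cones. Corollary 4 shows that, in the stated limit, traps are the only obstruction to the decay of almost every perturbation.

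In conclusion, the stability of a random system with many cones is decided by the sign of $\gamma$ and by a Poisson number of short cycles. Our estimates are not uniform in $N$. They do not cover $p\le N$, and they neither prove nor disprove the Lamperti law predicted in [5] for two cones. They also use the independence of the matrices in neighbouring cones, so that (1) is discontinuous across walls. It would be interesting to know whether the value $1/e$ persists when the cones are the $2^N$ orthants.

## References

1. R. M. May, Nature **238**, 413 (1972).
2. V. D. Blondel and J. N. Tsitsiklis, Automatica **35**, 479 (1999).
3. D. J. W. Simpson, *The stability of fixed points on switching manifolds of piecewise-smooth continuous maps*, arXiv:1612.02932.
4. J. Daafouz, J. Lohéac, C. Morărescu and R. Postoyan, *Discrete-time conewise linear systems with finitely many switches*, arXiv:2406.12530.
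5. T. Dessertaine and J.-P. Bouchaud, *Will random cone-wise linear systems be stable?*, arXiv:2201.01324.
6. J. E. Cohen and C. M. Newman, Ann. Probab. **12**, 283 (1984); C. M. Newman, Commun. Math. Phys. **103**, 121 (1986).
7. P. Flajolet and A. M. Odlyzko, *Random mapping statistics*, Lecture Notes in Comput. Sci. **434**, 329 (1990).
8. H. Bruin and J. H. B. Deane, Proc. Amer. Math. Soc. **137**, 1389 (2009).
9. A. Nogueira, B. Pires and R. A. Rosales, *Piecewise contractions defined by iterated function systems*, arXiv:1408.1663.
10. S. Jain and C. Liverani, *Piecewise contractions*, arXiv:2404.02371.
11. J. P. Gaivão and B. Pires, *Multi-dimensional piecewise contractions are asymptotically periodic*, arXiv:2405.08444.
12. A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).
13. D. Haussler and E. Welzl, Discrete Comput. Geom. **2**, 127 (1987).
14. R. Wongkew, Pacific J. Math. **159**, 177 (1993).
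15. R. Arratia, L. Goldstein and L. Gordon, Ann. Probab. **17**, 9 (1989).
16. J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008); C. Bordenave, Ann. Sci. Éc. Norm. Supér. **53**, 1393 (2020).
17. M. Goldstein and W. Schlag, Ann. of Math. **154**, 155 (2001).
18. H. Schultz, Probab. Theory Relat. Fields **131**, 261 (2005).

---

# Supplementary Material

Until Section VI, the dimension and the ensemble are fixed. We set
$$
d=N-1,\quad L=\ln p,\quad \delta=L^2/p,\quad J=\lceil e^{\sqrt L}\rceil,\quad \ell=J^2,\quad n=J^3 .
$$
Thus $J$ exceeds every power of $L$, while $n=p^{o(1)}$. Constants $c,C>0$ depend only on the ensemble unless stated otherwise, and $p$ is always large. "Whp" means with probability tending to one. Directions are unit vectors, and $\mathrm{vol}$ is the uniform probability on the sphere.

Singular values are written $\sigma_1\ge\dots\ge\sigma_N$, with $\sigma_{N+1}=0$, so that $\|\wedge^iX\|=\sigma_1\cdots\sigma_i$. At a direction $x$, the derivative of $x\mapsto Xx/|Xx|$ has norm at most $\|\wedge^2X\|/|Xx|^2$.

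We use four published results.

- **Anti-concentration** [12]. Under a Gaussian measure, a nonzero polynomial $q$ of degree at most $D$ satisfies $\mathbb P(|q|\le\varepsilon\|q\|_2)\le CD\varepsilon^{1/D}$.
- **Random nets** [13]. For a family of sets of finite VC dimension, $p$ independent samples whp hit every member of probability at least $C\ln p/p$.
- **Tubes** [14]. Let $q$ be a nonzero polynomial of degree at most $D$ on $\mathbb R^k$, and let $\varepsilon\le1$. The points of a ball of radius $r$ that lie within $\varepsilon r$ of $\{q=0\}$ have volume at most $C_{k,D}\,\varepsilon r^k$.
- **Poisson approximation** [15]. Suppose each indicator $I_u$ is independent of the family of those not adjacent to it. Then $\sum I_u$ is within total variation $2(b_1+b_2)$ of the Poisson law with the same mean. Here $b_1=\sum_{u\sim u'}\mathbb EI_u\,\mathbb EI_{u'}$ includes $u=u'$, and $b_2=\sum_{u\sim u',\,u\ne u'}\mathbb EI_uI_{u'}$.

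## I. Products of independent matrices

**Lemma 1.** *(a) For fixed invertible $X,W$,*
$$
\mathbb P\big(\|\wedge^i(XAW)\|\le\varepsilon\|\wedge^iX\|\,\|\wedge^iW\|\big)\le C\varepsilon^c .
$$
*If $\sigma_{i+1}(W)\le c\,\sigma_i(W)$, then also $\mathbb P\big(|\nu_1\cdots\nu_i|(AW)\le\varepsilon\|\wedge^iW\|\big)\le C\varepsilon^c$.*

*(b) There are $\gamma=\gamma_1>\dots>\gamma_N$ such that, outside an event of probability $C_\varepsilon e^{-c_\varepsilon m}$, both $\ln\sigma_i(\Pi_m)$ and $\ln|\nu_i(\Pi_m)|$ are within $\varepsilon m$ of $m\gamma_i$ for all $i$.*

*(c) We have $\liminf_m\mathbb P(\nu_1(\Pi_m)>0)>0$. If $\gamma\ge0$, then $\liminf_m\mathbb P(\nu_1(\Pi_m)\ge1)>0$.*

*Proof.* (a) Let $Y,Z$ be orthonormal $i$-frames. Some symmetric form pairs their spans nondegenerately. To construct one, take a basis of the intersection and extend it to a basis of each span. Pair each common vector with itself, and pair the remaining vectors of one span with those of the other.

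Hence $\det(Z^\top AY)$ is a nonzero polynomial in $A$. By compactness its norm is bounded below uniformly in $Y,Z$. Since the density of $A$ is dominated by a Gaussian, anti-concentration gives
$$
\mathbb P\big(|\det Z^\top AY|\le\varepsilon\big)\le C\varepsilon^c. \tag{S1}
$$
The first claim follows by taking for $Y$ the top left singular frame of $W$, and for $Z$ the top right singular frame of $X$.

For the second claim, $\wedge^iW/\|\wedge^iW\|$ is within $\sigma_{i+1}/\sigma_i$ of its leading rank-one part. So $\mathrm{Tr}\wedge^i(AW)/\|\wedge^iW\|$ is a small perturbation of a polynomial $\det(Z^\top AY)$, and it obeys the same bound. The modulus of the trace is at most $\binom Ni|\nu_1\cdots\nu_i|$.

(b) We follow [6]. By invariance, the law of $|(\wedge^iA)y|$ is the same for all unit decomposable $y$. Hence $\ln|(\wedge^i\Pi_m)y|$ is a sum of $m$ i.i.d. variables. They have exponential moments by (H) and (S1). Their mean is $\gamma_1+\dots+\gamma_i$, where
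$$
\gamma_i=\mathbb E\ln\mathrm{dist}\big(Ae_i,\mathrm{span}(Ae_1,\dots,Ae_{i-1})\big).
$$
By invariance we may replace $Ae_i$ by $Ae_{i+1}$ in this formula. Adding $Ae_i$ to the span then almost surely decreases the distance strictly, so $\gamma_i>\gamma_{i+1}$.

Cramér's bound, applied to a basis of decomposable vectors, gives the claim for singular values. For eigenvalues, use $|\nu_1\cdots\nu_i|\le\sigma_1\cdots\sigma_i$ and the second part of (a) with $W=\Pi_{m-1}$.

(c) By (b), $\nu_1(\Pi_m)$ is real with probability tending to one. By (a), $\ln|\nu_1(\Pi_m)|\ge\ln|\Pi_{m-1}e_1|-O_{\mathbb P}(1)$. If $\gamma\ge0$, the central limit theorem therefore gives $\liminf\mathbb P(|\nu_1|\ge1)\ge\frac12$.

The law of $-B_m$ is absolutely continuous with respect to that of $B_m$. So if $\mathbb P(\nu_1\ge1)$ tended to zero along a subsequence, $\mathbb P(\nu_1\le-1)$ would too, which is impossible. The same argument applies to $\mathbb P(\nu_1>0)$ for any $\gamma$. ∎

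For a word $w=s_1\dots s_k$, put $A_w=A_{s_k}\cdots A_{s_1}$. Almost surely every $A_w$ is invertible, has simple eigenvalues, and has two eigenvalues of equal modulus only if they are conjugate. Indeed, the discriminant of the symmetric square of $A_w$ is a nonzero polynomial, as one sees by setting all matrices equal to one generic diagonal matrix.

The real eigendirections of all the $A_w$ form a countable set independent of the walls, so they almost surely avoid the walls. Every cycle therefore has a unique itinerary. The cycle and its itinerary have the same least period, because an eigenvector of $A_u^j$ is an eigenvector of $A_u$.

## II. Counting itineraries

The *letters* are the sign vectors $s$ with $K_s\ne\{0\}$. Fix a direction $x_s$ in each such cone. A word is *admissible* if some nonzero orbit follows it, and *self-avoiding* if its letters are distinct. Admissibility depends only on the walls and on the matrices of all positions but the last.

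### A. The transfer identity

We use the following form of Schläfli's count. Let $U$ be a convex set not containing $0$, and let $\mathcal H$ be a finite family of normal vectors. Then
$$
\#\{\text{closed sign cones of }\mathcal H\text{ meeting }U\}\le\#\{S\subset\mathcal H:S^\perp\cap U\ne\emptyset\}. \tag{S2}
$$
This follows by induction: when a normal $h$ is added, a sign vector extends in both ways only if its cone meets $U\cap h^\perp$. In general position only sets with $|S|\le d$ contribute. Covering $\mathbb R^N\setminus\{0\}$ by $2N$ open half-spaces, we find at most $C|\mathcal H|^d$ cones. Applying this inside each hyperplane gives at most $C|\mathcal H|^d$ facets.

There are thus at most $Cp^d$ letters. Moreover, the following hold whp.

- Every cone has angular diameter at most $\delta$. This follows from the random net theorem, applied to the sets of normals that separate two directions.
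- Every cap of radius $p^{-1/4}$ meets at most $Cp^{3/4}$ walls, by a Chernoff bound on a net of caps. By (S2), it meets at most $Cp^{3d/4}$ cones.

Unless stated otherwise, we condition on walls in general position with these properties. By (H) and (S1), whp every letter also satisfies
$$
\|A_s\|\le L,\qquad\|A_s^{-1}\|\le p^C. \tag{S3}
$$

Let $\mathcal I_k$ be the set of words $s_1\dots s_k$ for which some $v\ne0$ satisfies $\Pi_{t-1}v\in K_{s_t}$ for all $t\le k$, where $\Pi_0=I$.

**Lemma 2.** *For every $F\ge0$, with both sums restricted to self-avoiding words of length $k$,*
$$
\mathbb E\sum_{w\text{ admissible}}F(w,A_{s_1},\dots,A_{s_k})=\mathbb E\sum_{w\in\mathcal I_k}F(w,B_1,\dots,B_k). \tag{S4}
$$
*Almost surely $|\mathcal I_k|\le C(kp)^d$. For each letter $s$,*
$$
\mathbb E\big[\mathbf 1_{\|B_1\|\le L}\,\#\{w\in\mathcal I_k:s_1=s\}\big]\le(kL)^C. \tag{S5}
$$

*Proof.* Identity (S4) holds word by word, because distinct letters carry independent matrices.

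The words of $\mathcal I_k$ are the sign cones of the $kp$ normals $\Pi_{t-1}^\top h_j$. These normals are almost surely in general position, by induction on $k$ and (S1) applied to $B_1$. This gives the bound on $|\mathcal I_k|$.

For (S5), condition on $B_2,B_3,\dots$. Apply (S2) to $U=B_1K_s\setminus\{0\}$ and to the $(k-1)p$ normals that determine $s_2\dots s_k$. If $S^\perp$ meets $U$ and $\|B_1\|\le L$, the projection of $B_1x_s$ on the span of $S$ has length at most $L\delta$. This has probability at most $(CL\delta)^{|S|}$. Summing over $|S|\le d$ proves (S5). ∎

Write $s\to s'$, and call this an *arrow*, if $A_sx_s$ lies within $2L\delta$ of the line $\mathbb Rx_{s'}$. Under (S3), consecutive letters of an admissible word are joined by an arrow. For all letters $s,s'$,
$$
\mathbb P(s\to s')\le L^Cp^{-d},\qquad\sum_{s''}\mathbb P(s\to s',\ s\to s'')\le L^Cp^{-1/4}. \tag{S6}
$$
The first bound holds because $A_sx_s$ has a density with a Gaussian upper bound. For the second, the event $\{s\to s',\ |A_sx_s|\le p^{-1/2}\}$ has probability at most $L^Cp^{-d-1/2}$, and there are at most $Cp^d$ letters $s''$. If $|A_sx_s|>p^{-1/2}$, the two arrows force $x_{s''}$ to lie within $p^{-1/4}$ of $\pm x_{s'}$. This leaves at most $Cp^{3d/4}$ letters.

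### B. Absence of tangles

A *run* is a word $s_1\dots s_r$ such that, for some $m<r$, the letters $s_1,\dots,s_m$ are distinct and $s_{t+m}=s_t$ throughout. The cyclic word $s_1\dots s_m$ is its *loop*.

A word is *untangled* if it has the form $\alpha\rho\omega$, where $\rho$ is empty or a run, and every letter of $\alpha$ and of $\omega$ occurs only once in the whole word. The notion is borrowed from the theory of sparse random graphs [16].

**Lemma 3.** *Whp, every admissible word of length at most $n$ is untangled.*

*Proof.* A *route* from $s$ to $s'$ is an admissible self-avoiding word of length at most $n$ that starts with $s$, satisfies $\|A_s\|\le L$, and has an arrow from its last letter to $s'$. The last matrix is independent of admissibility. By (S4)–(S6), the expected number of routes from $s$ to $s'$ is therefore at most $p^{-d+o(1)}$. The same bound holds if the target may be any of $n$ prescribed letters, or any letter of the route itself.

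Assume (S3), and consider the shortest prefix of an admissible word that fails to be untangled. It has the form $\alpha\rho\omega e$, where $\alpha\rho\omega$ is untangled, $\rho$ is a run, and the letter $e$ has already occurred. Let $s$ be the last letter of $\rho$, let $s'$ be its successor on the loop, and let $s''$ be the letter that actually follows. Then $s'\ne s''$, $s\to s'$ and $s\to s''$.

We sum over one of $s',s''$ with the second bound in (S6), and call the other letters to be summed over *free*. There are three cases.

1. The letter $s''$ lies on the loop and $s''\ne s$. The rest of the loop consists of a route from $s'$ to $s''$ and a route from $s''$ to $s$. The free letters are $s$ and $s'$.
2. We have $s''=s$. The rest of the loop is a route from $s'$ to $s$. The only free letter is $s$.
3. The letter $s''$ is off the loop. Then $s$ is free, and a route starts at $s''$. This route is $\omega$, or a final segment of $\alpha$ if $\omega$ is empty.
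   - If $s'\ne s$, there is one more free letter $s'$ and one more route, from $s'$ to $s$.
   - The route from $s''$ ends on the loop or on itself, unless $\omega$ is nonempty and $e$ belongs to $\alpha$. In that case there is one more free letter $e$ and one more route, along $\alpha$ from $e$ to the loop.

In each case the routes are disjoint from one another and from $s$, so their probabilities multiply. There are as many routes as free letters, and at most three. Each free letter contributes $Cp^d$ and each route contributes $p^{-d+o(1)}$. The expected number of configurations is therefore at most $p^{-1/4+o(1)}$. ∎

### C. A closing lemma

**Lemma 4.** *Whp, if $u$ is self-avoiding of length $m\le L^2$ and $u^J$ is admissible, then $u$ is the itinerary of a cycle.*

*Proof.* Assume (S3). Write $u=s_1\dots s_m$, $x=x_{s_1}$ and $A_u=A_{s_m}W$. Let $P\subset K_{s_1}$ be the closed convex cone of vectors that can follow $u$. It does not depend on $A_{s_m}$. By assumption there is $v\ne0$ with $v_j=A_u^jv\in P$ for $0\le j<J$.

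*An approximate eigenvector.* Put $\xi_j=x\cdot v_j>0$. By (S3), $|\ln(\xi_{j+1}/\xi_j)|<L^4/2$. For $\theta\in J^{-1/2}\mathbb Z$, let $j(\theta)$ minimise $\xi_je^{-\theta j}$. Then $j(\theta)=0$ for $\theta\le-L^4/2$, and $j(\theta)=J-1$ for $\theta\ge L^4/2$. So two consecutive values $\theta_0<\theta_1$ have minimisers satisfying
$$
j_1-j_0\ge\frac{\sqrt J}{2L^4}.
$$

Define $\nu>0$ by $\xi_{j_0}\nu^{-j_0}=\xi_{j_1}\nu^{-j_1}$, and call this common value $\xi$. Minimality gives $\theta_0\le\ln\nu\le\theta_1$. It also gives $\xi_j\nu^{-j}\ge\xi e^{-(j-j_0)/\sqrt J}$ for $j\ge j_0$. Set
$$
\bar v=\sum_{j_0\le j<j_1}\nu^{-j}v_j\in P,\qquad\zeta=\nu^{-j_1}v_{j_1}-\nu^{-j_0}v_{j_0}.
$$
Then $A_u\bar v=\nu(\bar v+\zeta)$ and $|\bar v|\ge c\,\xi\sqrt J/L^4$. The two terms of $\zeta$ lie in $K_{s_1}$ and have the same component along $x$, so $|\zeta|\le C\delta\xi$. In particular $\nu|\bar v|\le2L|W\bar v|$.

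There is therefore a symmetric matrix $D$ with
$$
DW\bar v=-\nu\zeta,\qquad\|D\|\le C\delta L^5J^{-1/2}.
$$
The matrix $(A_{s_m}+D)W$ has the eigenvector $\bar v\in P$, with eigenvalue $\nu>0$.

*An exact eigenvector.* Move $X$ along the segment from $A_{s_m}+D$ to $A_{s_m}$. The eigenvalue of $XW$ stays simple and positive, and its eigenvector stays in $P$, unless one of the following polynomials vanishes on the segment:
$$
\det X,\qquad\mathrm{disc}(XW),\qquad\det\big(h,(XW)^\top h,\dots,((XW)^\top)^dh\big).
$$
Here $h$ ranges over the normals to the facets of $P$. The last polynomial vanishes whenever an eigenvector lies in $h^\perp$. All these polynomials have bounded degree. They are almost surely nonzero as polynomials in $X$, since they are nonzero when the other matrices equal the identity.

So if $u$ carries no cycle, $A_{s_m}$ lies within $C\delta L^5J^{-1/2}$ of one of these hypersurfaces. It also lies in the set defined by $\|A_{s_m}\|\le L$ and $s_m\to s_1$. That set is covered by balls of radius $\delta$ of total volume at most $L^Cp^{-d}$. By the tube estimate, the conditional probability given the other matrices is at most $L^Cp^{-d}J^{-1/2}$ per hypersurface.

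We now sum over $u$ using (S4). The cones indexed by $\mathcal I_m$ and their facets number at most $C(mp)^d$. Summing over $m\le L^2$ leaves $L^CJ^{-1/2}$, which tends to zero. ∎

## III. Poisson statistics of the cycles

Let $\mathcal Q$ be a property of a cycle that depends only on its directions, its matrices and the walls. By (S4),
$$
\mathbb E\,\#\{\text{cycles of period }m\text{ through distinct cones, with }\mathcal Q\}=\frac1m\,\mathbb E\sum_z\mathbf 1\{\mathcal Q,\ \text{distinct cones}\}. \tag{S7}
$$
The sum runs over the at most $2N$ unit eigenvectors $z$ of $\Pi_m$ with positive eigenvalue. The conditions refer to the sequence $z,\Pi_1z,\dots,\Pi_{m-1}z$. By invariance, the mean number of such $z$ in any set of directions is at most $2N$ times its volume.

Fix $m_0$. By Lemma 3, whp every cycle of period at most $m_0$ passes through distinct cones. Indeed, every letter of its doubled itinerary is repeated, so the doubled itinerary is a run.

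On the right of (S7), the $m$ directions are almost surely distinct. Otherwise two independent rotationally invariant products would share a real eigenvector. Since the cone diameters tend to zero, the condition of distinct cones may be dropped in the limit. For the same reason, the expected number of loops carrying two cycles tends to zero. Thus the limiting mean measure is (3).

For a loop $u$ of length at most $m_0$, let $I_u$ indicate that $u$ carries a cycle with property $\mathcal Q$ and that its matrices have norm at most $L$. This forces all the arrows around $u$. Call two loops adjacent if they share a letter. Allowing constants to depend on $m_0$, the first bound in (S6) gives $b_1\le L^Cp^{-d}$.

In the union of two distinct adjacent loops, every letter has an outgoing arrow and some letter $s$ has two. One of the two successors of $s$ differs from $s$. Bound the arrows out of all other letters by the first part of (S6), and sum over this successor by the second part. Summing over the remaining letters gives $b_2\le L^Cp^{-1/4}$.

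The number of cycles of period at most $m_0$ with property $\mathcal Q$ is therefore asymptotically Poisson. The bound on $b_2$ also shows that whp no two cycles of period at most $m_0$ share a cone. The measure (3) has no atoms, so convergence of the counts in every Borel set implies convergence to the Poisson process. This proves the first part of Theorem 2.

## IV. Orbits at infinite time

### A. Singular values along an itinerary

Fix $\eta>0$. Using (S7), Lemma 1(b) and dominated convergence in $m$, we choose constants in the following order. Each property concerns all cycles through distinct cones and holds with probability at least $1-\eta$.

1. Choose $0<\Delta\le\min_i(\gamma_i-\gamma_{i+1})$ so that, for each cycle of any period $m$, distinct eigenvalue moduli of the return matrix differ by a factor of at least $e^{\Delta m}$.
2. Fix $\varepsilon>0$, as small as we wish compared with $\Delta$. Choose $m_0$ so that each cycle of period $m>m_0$ satisfies $\big|m^{-1}\ln|\nu_i|-\gamma_i\big|\le\varepsilon$ for all $i$. Cycles of period at most $m_0$ are called *short*.
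3. Choose $Q$ bounding the norms of the matrices along each short cycle, the norms of their inverses, and the condition numbers of the eigenbases of its return matrices.

By (S7), whp the short cycles also stay at distance at least $p^{-2}$ from the walls. We work on the intersection of these events with all those stated to hold whp. It has probability at least $1-3\eta-o(1)$.

**Lemma 5.** *Outside a further event of probability $o(1)$, there are at most $p^C$ admissible words of length at most $n$. Each such word $w$, of length $k$, satisfies*
$$
\ln\sigma_i(A_w)=(k-r)\gamma_i+r\chi_i+O(\varepsilon k+JL^4). \tag{S8}
$$
*Here $r=0$ unless $w$ contains a run whose loop carries a short cycle. In that case $r$ is the length of the maximal such run in $w$, and $\chi_i=m^{-1}\ln|\nu_i(R)|$, where $m$ and $R$ are the period and return matrix of the cycle.*

*Proof.* An untangled word $\alpha\rho\omega$ with loop $u$ is determined by a few lengths and by the disjoint self-avoiding words $\alpha u$ and $\omega$. Apply the argument of Lemma 2 to this pair. For given lengths, the expected number of admissible words whose matrices satisfy a given condition is at most $C(np)^{2d}$ times the probability of that condition.

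This gives the count, by Markov's inequality. It also allows us to exclude any condition of probability $p^{-C'}$, for $C'$ large enough.

Put $\phi(w)=\ln\|\wedge^iA_w\|$ and $\Gamma=\gamma_1+\dots+\gamma_i$. Lemma 1 and (S3) now show that whp the following hold for admissible words of length at most $n$.

- If $w$ is self-avoiding, then $\phi(w)=\Gamma|w|+O(\varepsilon|w|+L^3)$.
- If $w$ is self-avoiding and $|w|\ge L^2$, then both $\phi(w)$ and $\ln|\nu_1\cdots\nu_i|(A_w)$ equal $(\Gamma+O(\varepsilon))|w|$.
- If $s$ occurs only once in $w'sw''$, then $\phi(w'sw'')=\phi(w')+\phi(w'')+O(L)$.

Apply the last statement to the last letter of $\alpha$ and to the first letter of $\omega$. It gives
$$
\phi(\alpha\rho\omega)=\phi(\alpha)+\phi(\rho)+\phi(\omega)+O(L).
$$
It remains to treat the run. Write $\rho=u^ju'$, where $u=u'u''$ has length $m$.

If $m\ge L^2$, subadditivity gives $\phi(\rho)\le\Gamma|\rho|+O(\varepsilon|\rho|+L^3)$. The matching lower bound follows from
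$$
\phi(\rho)\ge\phi(u^{j+1})-\phi(u'')\ge(j+1)\ln|\nu_1\cdots\nu_i|(A_u)-\phi(u'').
$$

If $m<L^2$ and $j<J$, both $\phi(\rho)$ and its claimed value are $O(JL^3)$.

If $m<L^2$ and $j\ge J$, then $u$ carries a cycle by Lemma 4. For a $D\times D$ matrix $X$ of spectral radius $\varrho>0$, the Schur form gives
$$
\varrho^j\le\|X^j\|\le\varrho^j(1+2j\|X\|/\varrho)^D .
$$
With $X=\wedge^iA_u$, this yields $\phi(\rho)=j\ln|\nu_1\cdots\nu_i|(A_u)+O(L^3)$. This is the claimed value if the cycle is short. Otherwise it equals $\Gamma|\rho|+O(\varepsilon|\rho|+L^3)$, by the choice of $m_0$.

Taking differences in $i$ proves (S8). ∎

### B. The level of an orbit

Consider any nonzero orbit. By Lemma 3, two distinct maximal runs around short cycles are at least $n/2$ steps apart.

Cut each such run of length at least $\ell$ into *cyclic blocks*, with lengths in $[\ell,2\ell)$. Cut the remaining stretches into *ordinary blocks*, with lengths in $[2\ell,4\ell)$, discarding fewer than $2\ell$ initial steps if necessary. We identify a block with its matrix.

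Put $a=\Delta\ell/3$ and $b=C\varepsilon\ell$, where $C$ is large and $\varepsilon$ is so small that $b\le a/10$. Say that $X$ has a *gap at $i$* if $\sigma_{i+1}(X)\le e^{-2a}\sigma_i(X)$. Lemma 5 has three consequences.

**(i)** An ordinary block has a gap at every $i$. Indeed $k-r\ge\ell$ and $\chi_i\ge\chi_{i+1}$.

**(ii)** A cyclic block $X$ along a cycle of rank $i$ has a gap at $i$, and a gap at $i-1$ if $i\ge2$. The orbit vector $v$ entering the block satisfies
$$
e^{-b}\sigma_i(X)\le|Xv|/|v|\le e^b\sigma_i(X).
$$
The gaps exist because $\nu_i$ is real, so no other eigenvalue has its modulus. The growth estimate holds because the orbit lies in the same cones as the cycle. Its direction is therefore within $\delta$ of the cycle at each step, and the one-step growth factors agree up to $1+O(Q^2\delta)$.

**(iii)** Consecutive blocks $X,Y$ satisfy $\|\wedge^i(YX)\|\ge e^{-b}\|\wedge^iY\|\,\|\wedge^iX\|$ for all $i$. Indeed, the main term of (S8) is additive up to an error bounded independently of $p$.

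The next lemma is one step of the avalanche principle [17], written for exterior powers.

**Lemma 6.** *Let $X,Y$ be consecutive blocks, both with a gap at $i<N$. If a vector $v\neq0$ satisfies $|Xv|\ge e^a\sigma_{i+1}(X)|v|$, then*
$$
|YXv|\ge e^{-2b}\sigma_i(Y)|Xv|\ge e^a\sigma_{i+1}(Y)|Xv|.
$$

*Proof.* Let $U$ be the span of the top $i$ left singular vectors of $X$. Let $V$ be the span of the top $i$ right singular vectors of $Y$. The normalised exterior powers are within $e^{-2a}$ of rank one. By (iii), the product of the cosines of the principal angles between $U$ and $V$ is therefore at least $e^{-b}-2e^{-2a}$. Each cosine is thus at least $e^{-b}/2$.

The direction of $Xv$ lies within $e^{-a}$ of $U$, so its projection on $V$ has length at least $e^{-2b}$. This proves the first inequality. The second follows from the gap of $Y$. ∎

Define the *level* of the orbit in a block $X$, entered at $v$, as the least $i$ such that
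$$
|Xv|\ge e^a\sigma_{i+1}(X)|v|.
$$
By (ii), the level in a cyclic block is the rank of the cycle.

The level cannot increase from a block $X$ to the next block $Y$. To see this, let $i<N$ be the level in $X$.

- If $Y$ is ordinary, both blocks have a gap at $i$, and Lemma 6 applies.
- If $X$ is ordinary and $Y$ is cyclic of rank $i'>i$, both have a gap at $i'-1$. Lemma 6 at $i'-1$ shows that the level in $Y$ is below $i'$, a contradiction.
- If both are cyclic, they belong to the same run and have the same level.

Every orbit therefore has a *final level*. We call a block *late* if the final level was reached in an earlier block.

### C. Proof of Theorem 1

*Final level $i\ge2$.* Every late block has a gap at $i-1$, and the orbit satisfies
$$
|Xv|<e^a\sigma_i(X)|v|\le e^{-a}\sigma_{i-1}(X)|v|.
$$
Now apply the same sequence of matrices to the top right singular vector of the first late block. By Lemma 6 at $i-1$, this vector gains at least $e^{-2b}\sigma_{i-1}(X)$ in each late block $X$.

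Let $W_k$ be the product from time zero to the end of block $k$. Comparing the two growth rates gives
$$
|W_kv(0)|\le e^{-ak/2}\|W_k\|\,|v(0)|\quad\text{for all large }k.
$$
For a given matrix $W_k$, the directions satisfying this inequality have volume at most $Ce^{-ak/2}$. By Lemma 5, there are at most $p^{C(k+1)}$ possible matrices $W_k$. Since $a\gg L$, the Borel–Cantelli lemma shows that these initial conditions form a null set.

*Final level one.* By Lemma 6, a late block $X$ entered at the direction $z$ satisfies
$$
|Xz|\ge e^{-2b}\|X\|,\qquad\|\wedge^2X\|\le e^{-a}|Xz|^2. \tag{S9}
$$
For a product $W$ of $k$ consecutive late blocks entered at $z$, it follows that
$$
\frac{\sigma_2(W)}{|Wz|}\le\frac{\|\wedge^2W\|}{|Wz|^2}\le e^{-ak}.
$$
The direction of $Wz$ is thus within $e^{-ak}$ of the top left singular line of $W$. From here we argue as for piecewise contractions [8–11].

For a set $\mathcal W$ of words of length at most $4\ell$, define a compact set $\Omega(\mathcal W)$ of directions as follows. A direction belongs to it if, for every $k$, it lies within $e^{-ak}$ of the top left singular line of some product of $k$ words of $\mathcal W$. Ties are broken in a fixed way.

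This set depends only on $\mathcal W$ and on the matrices. If $|\mathcal W|\le p^C$, it is covered for every $k$ by $2p^{Ck}$ caps of radius $Ce^{-ak}$. An independent uniform hyperplane therefore almost surely misses it, and misses all its images under the matrices $A_w$. There are finitely many possible $\mathcal W$. Removing the conditioning on the walls, we conclude that almost surely no wall meets any of these sets.

Now take for $\mathcal W$ the admissible words of length at most $4\ell$. By compactness there is $\theta\in(0,e^{-2b}/2)$ with the following property: no wall meets the ball of radius $2\theta$ around a point of $\Omega(\mathcal W)$, or its image under any word of length at most $4\ell$.

Let $z_k$ be the direction at the start of block $k$. All limit points of $(z_k)$ lie in $\Omega(\mathcal W)$. So for large $k$, the whole ball of radius $\theta$ around $z_k$ follows block $k$. By (S9), the block acts on this ball with Lipschitz constant at most $4e^{-a}\le\frac12$.

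Choose large $k<k'$ with $z_{k'}$ within $\theta/2$ of $z_k$. The intervening blocks map the closed ball of radius $\theta$ around $z_k$ into itself, and they contract it. The orbit therefore converges to an attracting cycle whose basin contains a ball of radius $\theta$.

Basins are disjoint and $\theta$ does not depend on the orbit, so there are finitely many such cycles. Any attracting cycle has a basin with nonempty interior and is therefore one of them. Since $\eta$ was arbitrary, Theorem 1 follows. ∎

### D. Exponents and the probability of stability

Consider again an orbit of final level one. If it has a late cyclic block, the corresponding short cycle has rank one. The orbit enters this block within $\delta$ of the cycle. After $t$ steps along the loop, its distance to the cycle is at most $C_{Q,m_0}e^{-\Delta t}$. For $t\ge\ell$ this is smaller than the distance $p^{-2}$ to the walls, so the orbit never leaves the loop.

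Otherwise all late blocks are ordinary. Those meeting a run around a short cycle have density $O(\ell/n)$, and each has $|\ln\|X\||\le C_Q\ell$. By (S8) and (S9), we obtain the following alternative for almost every $v$:
$$
\text{the direction converges to a short attracting cycle, or}\quad|\lambda(v)-\gamma|\le C\varepsilon. \tag{S10}
$$
Every attracting cycle has a basin of positive measure, so (S10) completes the proof of Theorem 2.

For an arbitrary orbit, use (ii) on cyclic blocks and (S8) on ordinary ones. This gives
$$
\limsup_{t\to\infty}t^{-1}\ln|v(t)|\le\max\{\gamma,\ \text{exponents of the short cycles}\}+C\varepsilon. \tag{S11}
$$

We can now prove Theorem 3(b) and (c). A cycle of exponent at least zero is an orbit that does not decay. If the cycle is attracting, an open set of orbits does not decay. By Theorem 2, the upper limits of the two probabilities are therefore at most (4) and (5). If $\gamma\ge0$, both series diverge by Lemma 1(c), and we are done.

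If $\gamma<0$, both series converge by Lemma 1(b), and their first terms are positive by (H). Take $C\varepsilon<|\gamma|$. By (S10), almost every orbit decays unless some short attracting cycle has exponent at least zero. The lower limit in (b) is thus at least (4) minus $3\eta$.

By (S11), every orbit decays unless some short cycle has exponent at least $-C\varepsilon$. The lower limit in (c) is thus at least
$$
\exp\Big(-\sum_{m\ge1}\frac2m\sum_i\mathbb P\big(\nu_i(\Pi_m)\ge e^{-C\varepsilon m}\big)\Big)-3\eta .
$$
Let $\varepsilon\to0$, using Lemma 1(b) for domination, and then let $\eta\to0$. ∎

## V. Self-averaging of $\lambda(v)$

We prove Theorem 3(a). The whole model is rotationally invariant, so we may take $v$ uniform and independent of the system. Its orbit then almost surely avoids the walls. By (S10), it suffices to show that, for each fixed $m_0$, the orbit whp never enters a cone of a short cycle.

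### A. There are many wide cycles

Call a cycle *wide* if some ball of radius $\theta_0/p$ follows its loop forever without touching a wall. We claim that, for a suitable constant $\theta_0$ and all large $m$, the mean number of wide cycles of period $m$ is at least $c/m$ once $p$ is large.

We use (S7). Let $z$ be a dominant unit eigenvector of $\Pi_m$, which is real with probability tending to one. Extend $B_1,\dots,B_m$ periodically, and put
$$
\kappa_t=\frac{\|\wedge^2\Pi_t\|}{|\Pi_tz|^2}.
$$
For $1\le t\le m$ we have $|\nu_1(\Pi_m)|\le\|B_m\cdots B_{t+1}\|\,|\Pi_tz|$, and hence
$$
\frac{\|\Pi_t\|}{|\Pi_tz|}\le\frac{\|\Pi_m\|}{|\nu_1(\Pi_m)|}\cdot\frac{\|B_m\cdots B_{t+1}\|\,\|\Pi_t\|}{\|\Pi_m\|}.
$$
By Lemma 1, the first factor is tight as $m\to\infty$. The second exceeds $y$ with probability at most $Cy^{-c}$, by Lemma 1(a) applied to $B_t$. Also $\|\wedge^2\Pi_t\|/\|\Pi_t\|^2$ is at most one, and it is at most $e^{-ct}$ outside an event of probability $Ce^{-ct}$.

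A union bound over $t$ shows that $\sum_{t\le m}\kappa_t$ is tight and that $\kappa_m\to0$ in probability. Since $\kappa_{t+m}\le\kappa_t\kappa_m$, the full sum $\kappa=\sum_{t\ge0}\kappa_t$ is tight. By Lemma 1(c), the event $\{\nu_1(\Pi_m)>0,\ \kappa\le C\}$ has probability at least $c$ for large $m$.

A common random rotation of the $B_t$ and of $z$ leaves the $\kappa_t$ unchanged. So, given this event, the probability that some direction $\Pi_tz/|\Pi_tz|$ lies within $4\theta_0\kappa_t/p$ of a wall is at most $C\theta_0$. Choose $\theta_0$ to make this less than $\frac12$.

Finally, $\sup_t\|\Pi_t\|/|\Pi_tz|$ is finite. For large $p$, each $\Pi_t$ therefore acts on the ball of radius $\theta_0/p$ around $z$ with Lipschitz constant at most $4\kappa_t$. This proves the claim.

The series $\sum1/m$ diverges. By Section III, for every $M$ the following event $\mathcal G_M$ therefore holds whp: there are more than $M$ wide cycles, no two of which share a cone.

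### B. The orbit visits few cones

Let $\mathcal O$ be the set of letters ever visited by the orbit. Let $E_s$ be the event that $s\in\mathcal O$ and that, immediately after its first visit to $s$, the orbit follows forever a loop not containing $s$. These events are disjoint.

Condition on everything except $A_s$. This determines whether $s\in\mathcal O$, the first entry vector $y$, and the wide cycles that avoid $s$. By (H), the direction of $A_sy$ has density at least $c$ on the sphere. On $\mathcal G_M$, at least $M$ disjoint wide cycles avoid $s$. Therefore
$$
1\ge\sum_s\mathbb P(E_s)\ge cMp^{-d}\,\mathbb E\big[|\mathcal O|\,\mathbf 1_{\mathcal G_M}\big].
$$
As $M$ is arbitrary, $|\mathcal O|/p^d\to0$ in probability.

Averaging over the walls, $\mathbb E\sum_s\mathrm{vol}(K_s)^2$ is the probability that two independent uniform directions share a cone. If $\varphi$ is their angle, this equals $\mathbb E(1-\varphi/\pi)^p\le Cp^{-d}$. By the Cauchy–Schwarz inequality,
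$$
V=\sum_{s\in\mathcal O}\mathrm{vol}(K_s)\longrightarrow0\quad\text{in probability}.
$$

Now reveal the matrices in the order in which the orbit first uses them. When the orbit enters a new cone $s$, consider the event that $s$ lies on a short cycle through distinct cones, none of which has been revealed. By the argument for (S7), this event has conditional probability at most $2Nm_0\,\mathrm{vol}(K_s)$.

The first contact with a short cycle through distinct cones is such an event. Stopping before the accumulated volume exceeds $\beta>0$, we obtain
$$
\mathbb P(\text{the orbit enters a cone of a short cycle})\le2Nm_0\beta+\mathbb P(V>\beta)+o(1).
$$
Let $p\to\infty$ and then $\beta\to0$. This completes the proof of Theorem 3. ∎

## VI. Gaussian ensembles at large $N$

We prove Corollary 4. Constants may now depend on $g$ but not on $N$. In both ensembles $|Ge_1|^2$ is a weighted chi-square variable concentrating at one, so $\gamma\to\ln g$. This gives the first row of the table and, by Theorem 3, the whole case $g>1$.

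Let $g<1$. We first show that
$$
\sum_{m\ge2}\mathbb P\big(|\nu_1(\Pi_m)|\ge1\big)\le Ce^{-cN}. \tag{S12}
$$

*Large $m$.* Put $q=-\frac12\ln g$. Gaussian concentration and the inequality $x\le e^{x-1}$ give $\mathbb E|Ae_1|^{qN}\le e^{q/2-q^2N}$. A $\frac12$-net of the sphere with $5^N$ points then yields
$$
\mathbb P(\|\Pi_m\|\ge1)\le5^N2^{qN}e^{m(q/2-q^2N)}.
$$
This handles all $m$ beyond some constant.

*Bounded $m\ge2$.* By [18], the norm of a fixed polynomial in independent GOE matrices converges almost surely to its norm in free semicircular variables. The same holds for real Ginibre matrices and free circular variables.

Write the semicircular variables as $l_j+l_j^*$, where the $l_j$ are isometries with orthogonal ranges. Expand a product of $mk$ factors in which neighbouring indices differ. Every term containing some $l_i^*l_j$ vanishes, which leaves $mk+1$ terms of norm at most one. Hence, with probability tending to one, $\|G_j\|\le3$ for all $j\le m$ and $\|(G_m\cdots G_1)^k\|\le mk+2$.

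On a small fixed neighbourhood of this set of matrices, the latter norm is at most $mk+3$. By Gaussian concentration, that neighbourhood has probability at least $1-Ce^{-cN}$. Choosing $k$ with $g^{mk}(mk+3)<1$ proves (S12).

By (S12), only the terms $m=1$ survive in (4) and (5).

For the GOE, symmetry shows that the term in (4) equals $\mathbb P(\|A\|\ge1)$. It tends to $0$ for $g<\frac12$ and to $1$ for $g>\frac12$. The term in (5) is twice the mean number of eigenvalues of $A$ in $[1,\infty)$. It tends to $0$ for $g<\frac12$, by concentration of the norm, and to infinity for $g>\frac12$, by the semicircle law.

For the Ginibre ensemble, a circular variable has the form $l+l'^*$ with $l'^*l=0$. The expansion above therefore applies to $m=1$ as well, and both series tend to zero for every $g<1$. ∎
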